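# Hedge Can Forget Backward Induction Infinitely Often

Claude

*Autonomous unpublished manuscript*

## Abstract

Must two no-regret learners in the centipede game reach its backward-induction outcome, at least on average? We show that Hedge need not. We study a family of centipede games that includes the linear game and the McKelvey–Palfrey game. Both players run full-information Hedge on the reduced normal form, with a common nonincreasing learning rate $\eta_t$ such that $t\eta_t\uparrow\infty$. Average play converges to the backward-induction outcome from every initialization if and only if the game has at most three moves or $\eta_t$ does not vanish. The second option gives up the no-regret guarantee.

In all remaining cases, there is a nonempty open set of initializations from which cooperation revives and unravels forever. This set contains the uniform initialization when $\eta_1$ is large. In the four-move McKelvey–Palfrey game, the frequency of non-equilibrium outcomes along these trajectories has lower limit $0$ and upper limit between $0.85$ and $0.87$, whatever the schedule. With sampled actions, the same cycle has positive probability from every initialization. For $\eta_t=ct^{-\alpha}$ with $0<\alpha<1$, logarithmic averages of the expected-payoff dynamics always converge to the backward-induction outcome, at rate $O(\log\log t/\log t)$. The cycle attains this rate.

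## 1 Introduction

In the centipede game, two players alternately *take* or *pass* [12]. A pass costs the mover a little and benefits the opponent more, and a take ends the game. Backward induction says that the first player takes at once. Every Nash equilibrium has this outcome, and classical learning dynamics converge to it [4, 11, 16]. We ask whether Hedge does so with the decreasing learning rates that make it a no-regret algorithm.

**From best responses to outcomes.** Our starting point is an observation in *Best Response Convergence* [1]. When a player is indifferent among its actions, a decreasing learning rate erodes the preferences it has learned. In the games analyzed there, this erosion can keep best responses switching, but the strategies converge and the gains from deviating vanish. The running example of [1] has exactly the payoff differences of a two-move centipede game.

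With two more moves, the same erosion can destroy convergence of the time-averaged outcome. Consider the four-move game of McKelvey and Palfrey [9], with payoffs in units of ten cents. A subscript counts how many times the player is willing to pass.

$$
\begin{array}{c|ccc}
 & B_0 & B_1 & B_2\\ \hline
A_0 & (4,1) & (4,1) & (4,1)\\
A_1 & (2,8) & (16,4) & (16,4)\\
A_2 & (2,8) & (8,32) & (64,16)
\end{array}\tag{1}
$$

Suppose play has unraveled to $(A_0,B_0)$ by round $S$. Three things then happen.

- **Forgetting.** The differences between B's cumulative payoffs are frozen at order $S$. They stop deterring A when $\eta_t$ falls to order $1/S$. B forgets the end of the game first, so A's first profitable deviation is to pass all the way.
- **Ignition.** In the two-move game, a pass teaches B to take, which restores the equilibrium. Here a play of $A_2$ teaches B to pass, which makes $A_2$ still more attractive.
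- **Unraveling.** The players redo backward induction. If ignition occurs at round $T$, then A must first unlearn a preference for $A_2$ over $A_1$ accumulated over order $T$ rounds. The episode therefore occupies a constant fraction of the entire history.

**Contributions.** Our results concern the games and schedules specified in Section 3.

*A classification.* Average play converges to the backward-induction outcome from every initialization exactly when there are at most three moves or the learning rate does not vanish (Theorem 1). From four moves on, no schedule in our class guarantees both vanishing regret and this convergence.

*The revival cycle.* We determine the order, duration and spacing of the episodes on an open set of initializations (Theorem 2). For $\eta_t=c/\sqrt t$, a revival at round $T$ is followed by one at a round of order $T^2$. Divergence survives small changes of the terminal payoffs. When actions are sampled, it has positive probability from every initialization (Theorem 4).

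*A sharp positive result.* For polynomial schedules, weighting round $s$ by $1/s$ restores convergence from every initialization. From four moves on, the worst-case rate is exactly of order $\log\log t/\log t$ (Theorem 3).

## 2 Related Work

**Learning backward induction.** Ponti [11] proves that continuous-time monotonic selection dynamics converge to the backward-induction outcome of the centipede game. Cressman and Schlag [4] study replicator dynamics in perfect-information games. Xu [16] proves convergence of best-response dynamics in generic games of this kind, and shows that approximate best-response trajectories are near equilibrium most of the time. Our result for nonvanishing rates is a discrete counterpart of [4, 11]. Theorem 3 is a quantitative counterpart, for Hedge in the centipede game, of Xu's second result.

**Drift and cycles.** The idea that drift along an equilibrium component can upset the equilibrium is developed in [2]. Ponti [11] uses drift to obtain cycles in the centipede game, and best experienced payoff dynamics can also produce cooperation or cycles there [13]. These models are autonomous, with a fixed perturbation or sample size. In ours the perturbation is the algorithm's own regularizer, and its weight $1/(t\eta_t)$ relative to average payoffs tends to zero. The size of the cycle does not. We take from [1] the observation that regularization acts as such a drift.

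**Averages of no-regret play.** Time averages of multiplicative weights are known to diverge in games of Shapley's type [5], where fictitious play also cycles [14]. General results place limit sets of averaged dynamics among the internally chain transitive sets of best-response dynamics [7, 15]. As noted in [15], such sets can contain non-equilibrium points even when every best-response trajectory converges, so these results do not decide our question. Kolumbus and Nisan [8] restrict the limits of mean-based learning under the assumption that a limit exists. We know of no earlier proof that Hedge's time averages can diverge in the centipede game. Our positive results adapt the iterated-elimination arguments used for mean-based algorithms, for example in [6], to two players who learn on different clocks.

## 3 Model and Response Estimates

**Definition 1 (Centipede game).** Fix $n\ge2$, $\lambda\ge1$ and $\rho\ge\lambda^2+1$. Player A moves at the odd nodes among $1,\dots,n$, and B at the even nodes. A pass at node $k$ costs the mover $\lambda^k$ and gives the opponent $(\rho+1)\lambda^{k-1}$. *Outcome* $k\in\{1,\dots,n+1\}$ consists of exactly $k-1$ passes. Its payoffs are $v_A(k)$ and $v_B(k)$, with $v_A(1)$ and $v_B(1)$ arbitrary.

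The linear centipede [12, 13] has $(\lambda,\rho)=(1,2)$. Its two-move version has the payoff differences of Example 1 in [1]. The McKelvey–Palfrey games have $(\lambda,\rho)=(2,6)$. If $v$ is the payoff of the mover at node $k$, then, whenever the outcomes exist,

$$
\begin{gathered}
v(k+1)=v(k)-\lambda^k,\qquad v(k+2)=v(k)+\rho\lambda^k,\\
v(l)\ge v(k)+(\rho-\lambda^2)\lambda^k\ge v(k)+\lambda^k\qquad(l\ge k+2).
\end{gathered}\tag{2}
$$

Set $m=\lfloor n/2\rfloor$. The actions are $A_i$ for $0\le i\le\lceil n/2\rceil$ and $B_j$ for $0\le j\le m$. The pair $(A_i,B_j)$ yields outcome $\min\{2i+1,2j+2\}$. We write

$$P_{2i}=(A_i,B_{i-1}),\qquad P_{2i+1}=(A_i,B_i),$$

so that $P_k$ yields outcome $k$.

The mixed actions of A and B are $y$ and $q$, and $q_{>i}=\sum_{j>i}q_j$. Expected payoffs are $u_A$ and $u_B$, with the player's own action listed first. Put $x_i(q)=u_A(A_i,q)-u_A(A_0,q)$. Equation 2 gives

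$$x_{i+1}(q)-x_i(q)=\lambda^{2i+1}(\rho q_{>i}-q_i),\tag{3}$$

$$u_B(B_{j-1},y)-u_B(B_j,y)=\lambda^{2j}(y_j-\rho y_{>j}).\tag{4}$$

**Hedge.** In round $t\ge1$, each player has *scores* $U_t(a)$, plays $p_t$, and updates against the opponent's mixed action $p_t^-$:

$$p_t(a)\propto e^{\eta_tU_t(a)},\qquad U_{t+1}(a)=U_t(a)+u(a,p_t^-).\tag{5}$$

The *initialization* is the pair of finite vectors $U_1$. The choice $U_1=0$ is the *uniform initialization*. An action whose score trails another by $z$ has probability at most $e^{-\eta_tz}$. The state is described by

$$X_i(t)=U_t(A_i)-U_t(A_0),\qquad G_j(t)=U_t(B_{j-1})-U_t(B_j).$$

A schedule is *regular* if $\eta_t>0$ is nonincreasing and $t\eta_t$ is nondecreasing and unbounded. It is *vanishing* if $\eta_t\to0$. Both properties hold for $ct^{-\alpha}$ with $0<\alpha<1$, and for $c/\log(t+1)$.

For bounded payoffs and nonincreasing rates, Hedge has regret $O(1/\eta_t+\sum_{s\le t}\eta_s)$ [3, 10]. This is $o(t)$ for vanishing regular schedules. If the rate does not vanish, alternating payoff vectors force linear regret.

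We measure the departure from backward induction by the *passing frequency*

$$F(t)=\frac1t\sum_{s\le t}\bigl(1-y_0(s)\bigr).$$

The average outcome converges to the backward-induction outcome exactly when $F(t)\to0$.

**The response to a forgetful opponent.** Define

$$r=\frac{\rho^2+1/4}{\lambda^2},\qquad r'=\frac{\rho^2+1/2}{\lambda^2}.$$

Let $\mathcal C$ be the compact convex set of mixed actions $q$ with

$$q_0\ge\dots\ge q_m,\qquad q_{j-1}-q_j\ge r(q_j-q_{j+1})\quad(1\le j<m).$$

**Lemma 1.** *Let $n\ge4$. If $G_j\ge rG_{j+1}>0$ for $1\le j<m$, then B's Hedge action belongs to $\mathcal C$ at every learning rate. Moreover, there is $\gamma>0$ such that*

$$x_i(q)\le\max\{0,x_m(q)\}-\gamma\qquad\text{for all }q\in\mathcal C\text{ and }i\notin\{0,m\}.$$

Thus, while B forgets, only $A_0$ and $A_m$ compete. Since $\mathcal C$ is convex, the same holds against every time average of B's play. This is why our results do not depend on the shape of the schedule.

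## 4 Results

**When average play converges.** The first theorem covers every game in Definition 1 and every regular schedule.

**Theorem 1.** *For a regular schedule, $F(t)\to0$ from every initialization if and only if $n\le3$ or $\inf_t\eta_t>0$. In the latter case, $\sum_t(1-y_0(t))<\infty$.*

**The revival cycle.** We next describe how convergence fails.

**Definition 2 (Revival).** A trajectory *revives* if there are rounds $T_1<T_2<\cdots$ and numbers $\tau_{\ell,k}$, bounded above and away from zero, with the following properties as $\ell\to\infty$.

1. $F(T_\ell)\to0$.
2. Starting at $T_\ell$, there are consecutive blocks of lengths $\tau_{\ell,k}T_\ell$, for $k=2m,2m-1,\dots,1$. In block $k$, the probabilities of profiles other than $P_k$ sum to $o(T_\ell)$.
3. $1/\eta_{T_{\ell+1}}\asymp T_\ell$.

**Theorem 2.** *Let $n\ge4$, and let the schedule be regular and vanishing. There is a nonempty open set of initializations whose trajectories revive. This set contains the uniform initialization whenever $\eta_1\ge\bar\eta$, where $\bar\eta$ depends only on the game.*

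*In game (1), these trajectories satisfy*

$$\liminf_{t\to\infty}F(t)=0,\qquad 0.85<\limsup_{t\to\infty}F(t)<0.87.$$

*At infinitely many horizons, the average payoffs of A and B exceed $9$ and $4$, respectively.*

The equilibrium payoffs in game (1) are $4$ and $1$. The condition on $\eta_1$ is a condition on the stakes, because multiplying payoffs by a constant is equivalent to multiplying the learning rate.

Along a reviving trajectory, both players' current best responses switch infinitely often. The time-averaged gain from deviating also fails to vanish, since A gains $\lambda$ by deviating from $P_2$.

**Logarithmic averages.** Revivals are long, but they are separated by much longer quiet periods. No trajectory departs from backward induction on substantially more time scales than a reviving one.

**Theorem 3.** *Let $\eta_t=ct^{-\alpha}$, with $c>0$ and $0<\alpha<1$. For every $n$ and every initialization,*

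$$\frac1{\log t}\sum_{s\le t}\frac{1-y_0(s)}{s}=O\!\left(\frac{\log\log t}{\log t}\right).$$

*For $n\ge4$, the trajectories of Theorem 2 attain this order. They have $\log\log t/\log(1/\alpha)+O(1)$ revivals by round $t$.*

**Perturbed payoffs and sampled actions.** Under *sampled feedback*, the players draw their actions independently. Each then updates all its scores in (5) against the opponent's drawn action.

**Theorem 4.** *Let $n\ge4$.*

*(i) There is a neighborhood of the terminal payoffs $(v_A(k),v_B(k))_k$ with the following property. For every game in it and every vanishing regular schedule, $F(t)$ fails to converge on a nonempty open set of initializations.*

*(ii) Under sampled feedback, for every vanishing regular schedule and every initialization, the trajectory revives with positive probability. With positive probability, the realized frequency of first-move passes therefore fails to converge.*

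Part (ii) includes the uniform initialization with $\eta_t=c/\sqrt t$, for every $c>0$.

## 5 Conclusion

Backward induction rests on what players have learned about nodes they no longer reach. A vanishing learning rate erases this knowledge. With at most three moves, the resulting passes have vanishing frequency. With four or more, relearning can repeatedly occupy a constant fraction of the history.

Several questions remain open. We do not know whether almost every initialization revives, or whether the probability in Theorem 4(ii) is one. Under expected-payoff feedback, we have not settled the uniform initialization when $\eta_1$ is small. We also do not treat players who observe only the terminal node.

## A Response Estimates

**Proof of Lemma 1.** Hedge gives $q_j=q_0e^{-\eta(G_1+\dots+G_j)}$. By convexity of the exponential, the positive slopes $(q_{j-1}-q_j)/G_j$ are nonincreasing in $j$. Hence $q\in\mathcal C$.

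Now take any $q\in\mathcal C$, and put $e_l=\rho q_{>l}-q_l$. Suppose that $q_l>0$ and $e_l\ge0$ for some $l<m$. Then $q_{>l}>0$, so $q_{l+1}>0$. If $l+1<m$, we also have $e_{l+1}>0$, by considering two cases.

1. If $q_l>(\rho+1)q_{l+1}$, then $e_{l+1}-e_l=q_l-(\rho+1)q_{l+1}>0$.
2. Otherwise $q_l-q_{l+1}\le\rho q_{l+1}$, so $q_{l+2}\ge(1-\rho/r)q_{l+1}$. Then $e_{l+1}\ge(\rho-1-\rho^2/r)q_{l+1}>0$, because $\rho^2/r<\lambda^2\le\rho-1$.

Suppose $x_i(q)\ge0$ for some $1\le i\le m$. By (3), $x_i(q)=\sum_{l<i}\lambda^{2l+1}e_l$. We have $q_0>0$, and $e_l=0$ whenever $q_l=0$. So some $l<i$ has $q_l>0$ and $e_l\ge0$. Induction gives $q_m>0$ and $e_{l+1},\dots,e_{m-1}>0$. In particular, $x_m(q)>x_i(q)$ if $i<m$.

For odd $n$ there is one more action, with $x_{m+1}=x_m-\lambda^{2m+1}q_m$. If $x_m<0$, this is negative. If $x_m\ge0$, we have just shown that $q_m>0$, so $x_{m+1}<x_m$.

Thus $x_i<\max\{0,x_m\}$ on $\mathcal C$ for every $i\notin\{0,m\}$. Compactness gives $\gamma$. ∎

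## B Convergence Proofs

Give $A_i$ the *label* $2i+1$ and $B_j$ the label $2j+2$. The labels are $1,\dots,n+2$, and the outcome is the smaller of the two labels played. Let $\Pi(t)=\sum_{s<t}(1-y_0(s))$.

**Lemma 2.** *Fix an initialization and a regular schedule with $\eta_t\ge ct^{-\alpha}$ for some $c>0$ and $\alpha<1$. There are constants $K$ and $C$ with the following property. Suppose $t_0\le t_1\le\infty$, $\Pi(t_0)\ge1$, and $\eta_t\Pi(t_0)\ge K$ throughout $[t_0,t_1]$. Then*

$$\sum_{t=t_0}^{t_1}\frac{1-y_0(t)}t\le C.$$

*If $t_1=\infty$, then $\Pi$ is bounded.*

*Proof.* For $3\le k\le n+2$, let $\mu_k$ be the mixture of the labels $k-2,k-4,\dots$ that gives label $k-2d$ weight proportional to $\beta^d$. Consider an opposing label $l$ with $2\le l\le k-1$. Against it, all labels above $l$ earn the same payoff, and label $l-1$ earns strictly more. Labels below $l-1$ have relative weight $O(\beta)$.

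We can therefore fix small $\beta,\delta>0$ such that $\mu_k$ beats each of the labels $k,k+2,\dots$ by at least $3\delta$ against every such $l$. Against label $1$, all of B's actions earn the same payoff.

Say that $k$ is *eliminated from round $s$* if, for $s\le t\le t_1$, each of the labels $k,k+2,\dots$ has probability at most $e^{-\delta t\eta_t}$ when $k$ is odd, and at most $e^{-\delta K}$ when $k$ is even. The first bound is summable in $t$. Vacuously, $n+3$ is eliminated from $t_0$. Suppose that $k\ge3$ and $k+1$ is eliminated from $s\ge t_0$.

1. **$k$ is even.** A's labels above $k$ have bounded total probability in $[s,t_1]$. At round $t\in[s,t_1]$, the score of $\mu_k$ therefore leads those of $k,k+2,\dots$ by at least $3\delta(\Pi(t)-\Pi(s))-C_0\Pi(s)$. Here $\Pi(s)\ge1$ absorbs the additive constants. The lead is at least $\delta\Pi(t)$ once $\Pi(t)\ge C_1\Pi(s)$, for a suitable constant $C_1>1$. So $k$ is eliminated from the first such round $s'$. The rounds in $[s,s')$ contribute at most $(C_1\Pi(s)+1)/s\le C_1+1$ to the sum.

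2. **$k$ is odd.** B's labels above $k$ have total probability at most $ne^{-\delta K}$ in each round. For large $K$, the lead of $\mu_k$ is at least $2\delta(t-s)-C_0s$. This exceeds $\delta t$ once $t\ge C_1s$. So $k$ is eliminated from $s'=\lceil C_1s\rceil$, and $[s,s')$ again contributes a bounded amount.

After at most $n$ steps, either the interval is exhausted or label $3$ is eliminated. In the second case the remaining values of $1-y_0(t)$ have bounded sum. This proves the inequality.

If $t_1=\infty$, then either label $3$ is eventually eliminated, or some round $s'$ in case 1 is never reached. In both cases $\Pi$ is bounded. ∎

**Proof of the convergence claims in Theorem 1.** Suppose first that $\inf_t\eta_t>0$. If $\Pi$ were unbounded, Lemma 2 would apply with a large $t_0$ and $t_1=\infty$, giving a contradiction.

Now suppose that $n\le3$ and $\eta_t\to0$. For $n=2$, set $y_2=0$. For $n=3$, the mixture $\mu_5$ strictly dominates $A_2$, so $y_2(t)\to0$ because $t\eta_t\to\infty$. By (4), B's regret relative to $B_0$ is

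$$\lambda^2\sum_{s\le t}q_1(s)\bigl(y_1(s)-\rho y_2(s)\bigr)\le o(t).$$

Hence $\sum_{s\le t}y_1q_1=o(t)$. By (3), A's regret relative to $A_0$ is

$$\lambda\sum_{s\le t}y_1(s)\bigl(1-(\rho+1)q_1(s)\bigr)+o(t)\le o(t).$$

Hence $\sum_{s\le t}y_1=o(t)$, and $F(t)\to0$. ∎

**Proof of the upper bound in Theorem 3.** Fix $1<\omega<1/\alpha$, and consider a window $[N,N^\omega]$ with $N$ so large that $cN^{1-\alpha\omega}\ge K$. The rounds in the window with $\Pi(t)<N$ contribute at most $(N+1)/N$ to $\sum(1-y_0(t))/t$. By Lemma 2, its remaining rounds contribute at most $C$. Apart from a fixed initial segment, $[1,t]$ is covered by $O(\log\log t)$ such windows. ∎

## C Revival Proofs

Throughout this appendix, $n\ge4$ and the schedule is regular and vanishing.

**Proof overview.** We define a region of states and show that the dynamics return to it at a much larger scale.

1. While B forgets, Lemma 1 rules out every action of A except $A_0$ and $A_m$.
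2. Both forgetting and play of $A_m$ make $A_m$ more attractive, so its revival cannot stall.
3. Play then follows a piecewise linear path, which ends in the region again.

We allow small errors in the updates, so that the same argument proves Theorem 4.

**Definition 3 (Unraveled state).** Let $S\ge t_0$ be an integer. The state at round $t_0$ is *$(L,S)$-unraveled* if

$$-LS<X_i<-S/3\quad(i\ge1),\qquad S/L<G_j<LS\quad(1\le j\le m),\qquad G_j>r'G_{j+1}\quad(1\le j<m).$$

For $t\ge t_0$, put $H_i(t)=\sum_{s=t_0}^{t-1}y_i(s)$ and $H=H_{>0}$. An *$\varepsilon$-path* is a sequence of states, together with their Hedge probabilities, such that for all $t\ge t_0$,

$$
\begin{aligned}
\Bigl|X_i(t)-X_i(t_0)-\sum_{s=t_0}^{t-1}x_i(q(s))\Bigr|&\le\varepsilon(S+t),\\
\bigl|G_j(t)-G_j(t_0)-\lambda^{2j}\bigl(H_j(t)-\rho H_{>j}(t)\bigr)\bigr|&\le\varepsilon(S+H(t)).
\end{aligned}\tag{6}
$$

For the exact update (5), both left sides are zero.

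**Proposition 1.** *There is $L_0$, depending only on the game, such that the following holds for each fixed $L$. Consider an $\varepsilon$-path from an $(L,S)$-unraveled state, with $S\eta_S\ge1/\varepsilon$ and $\varepsilon$ sufficiently small. There are a round $T$ and numbers $\tau_{2m},\dots,\tau_1\in[1/L_0,L_0]$, all determined by the path up to $T$, such that, as $\varepsilon\to0$:*

*(i) $T/S\to\infty$, $\eta_TS\asymp1$, and $H(T)\le S/4+1$.*

*(ii) Starting at $T$, there are consecutive blocks of lengths $\tau_kT$, for $k=2m,\dots,1$, in which profiles other than $P_k$ have total probability $o(T)$. Here $\tau_1=1+\sum_{k\ge2}\tau_k$.*

*(iii) At round $S'=\lceil2\tau_1T\rceil$, the state is $(L_0,S')$-unraveled.*

*(iv) In game (1), $\tau_3=6\tau_4$, $\tau_2=38\tau_4$, and $0.127\le\tau_4\le0.148$.*

*The estimates and the threshold for $\varepsilon$ are uniform over the schedule, $t_0$, $S$, and the path.*

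*Proof.* Positive constants $c,C$ depend only on the game and $L$, and may change between lines. Regularity gives $\eta_s(S+s)\ge1/\varepsilon$ for all $s$. Hence, for each fixed $\beta>0$,

$$\sum_{s\le t}e^{-\beta\eta_s(S+s)}\le e^{-\beta/(2\varepsilon)}\sum_{s\ge1}e^{-\beta\eta_ts/2}=o(1/\eta_t).\tag{7}$$

This bounds the total probability of an action over the rounds $s\le t$ in which it trails another action by $\beta(S+s)$.

**Step 1: forgetting.** By Definition 3 and (6), we can fix $\theta\in(0,1/4]$ such that, for small $\varepsilon$,

$$H(t)<\theta S\quad\Longrightarrow\quad cS\le G_j(t)\le CS\ \text{ and }\ G_j(t)\ge rG_{j+1}(t).$$

Let $T$ be the first round with $H(T)\ge\theta S$. Then $H(T)\le S/4+1$, and $q(t)\in\mathcal C$ for $t<T$.

*The round $T$ is finite.* By (2), $x_m(B_0)=-\lambda$ and $x_m(B_j)\ge\lambda$ for $j\ge1$. Since $m\ge2$, we have $x_m\ge1/3$ at the uniform distribution. So there is $c_1>0$ such that $x_m(q(t))\ge1/4$ whenever $t<T$ and $\eta_tS\le c_1$.

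Let $t^*$ be the first round with $\eta_tS\le c_1$. It exists because the schedule vanishes, and $t^*>S$ for small $\varepsilon$. By (6), $X_m(t)>0$, and hence $y_0(t)\le1/2$, for $Ct^*\le t<T$. Thus $T=O(t^*)$. Regularity now gives

$$\eta_T\ge\eta_{t^*-1}\min\{1,(t^*-1)/T\}\ge c/S.$$

In particular, the bound in (7) is $o(S)$ for all $t\le2T$.

*The round $T$ is late.* Fix an integer $K\ge1$. For $t<\min\{T,KS\}$, we have $\eta_tG_1(t)\ge c/(K\varepsilon)$. Hence $q_0(t)=1-o(1)$, and $x_i(q(t))\le-1/2$ for $i\ge1$. Since $t_0\le S$,

$$X_i(t)\le-\frac S3-\frac{t-t_0}2+\varepsilon(S+t)\le-\frac{S+t}7\qquad\bigl(i\ge1,\ t\le\min\{T,KS\}\bigr).\tag{8}$$

By (7), $H=o(S)$ in this range, so $T>KS$. As $K$ is arbitrary, $T/S\to\infty$.

*Other actions are negligible.* Let $\bar q(t)$ be the average of $q(s)$ over $t_0\le s<t$. For $t_0<t\le T$, it lies in $\mathcal C$, and

$$X_i(t)=(t-t_0)\,x_i(\bar q(t))+O(S)+o(t).\tag{9}$$

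Take a large fixed $K$. Using (8) for $t\le KS$, and (9) with Lemma 1 afterwards, we obtain for $t\le T$

$$X_i(t)\le\max\{0,X_m(t)\}-c(S+t)\qquad(i\notin\{0,m\}).\tag{10}$$

By (6) and boundedness of payoffs, (10) continues to hold, with a smaller $c$, up to $T^+=\lfloor(1+\sigma)T\rfloor$ for a constant $\sigma\in(0,1)$. Equation 7 then gives

$$\sum_{i\notin\{0,m\}}H_i(T^+)=o(S).\tag{11}$$

**Step 2: ignition.** Put $D_j=G_1+\dots+G_j$. By (6) and (11), for $t\le T^+$,

$$D_j(t)=D_j(t_0)-b_jH(t)+o(S+H(t)),\qquad b_j=u_B(B_j,A_m)-u_B(B_0,A_m).\tag{12}$$

For $j\ge1$, the pair $(A_m,B_j)$ yields outcome at least $4$, because $m\ge2$. Hence $b_j\ge1$ by (2). This is the sign that is reversed in games with two or three moves.

Set $w_j=x_m(B_j)/\lambda\ge1$ and $\psi_t=\sum_{j\ge1}w_je^{-\eta_tD_j(t)}$. Then

$$x_m(q(t))=\lambda q_0(t)(\psi_t-1),\qquad q_0(t)\ge\frac1{1+\psi_t}.\tag{13}$$

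*Claim.* There is a constant $\delta\in(0,1/2]$ with the following property. If $s<T$, $\psi_s\ge1-\delta$, $t\le T^+$, and $H(t)\ge H(s)+\theta S/4$, then $\psi_t\ge1+\delta$.

To prove the claim, note that $H(t)-H(s)\ge c(S+H(t))$. So (12) gives $D_j(t)\le D_j(s)-\theta S/8$. Since $0<D_j(s)\le CS$ and $\eta_t\le\eta_s$,

$$\eta_tD_j(t)\le(1-c)\,\eta_sD_j(s).$$

If $\psi_s\ge3/2$, it follows that $\psi_t\ge3/2$. If $\psi_s<3/2$, then $\sum_jw_j\ge2$ forces $\eta_sD_j(s)\ge\log(4/3)$ for some $j$. All the $D_j(s)$ are of order $S$, so all the $\eta_sD_j(s)$ are bounded below by a positive constant. Then $\psi_t\ge(1+c)\psi_s$. Choosing $\delta$ with $(1+c)(1-\delta)\ge1+\delta$ proves the claim.

Let $T'\le T''\le T$ be the first rounds at which $H$ reaches $\theta S/4$ and $\theta S/2$. Some $s<T'$ has $\psi_s\ge1-\delta$. Otherwise (13) gives $x_m(q(t))\le-\delta/2$, and so $X_m(t)\le-c(S+t)$, for all $t<T'$. Equations 7 and 11 would then give $H(T')=o(S)$, a contradiction.

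At this round $s$, the bound $\psi_s\ge1/2$ implies $\eta_sS\le C$. Hence $\eta_TS\le C$, which completes (i). The claim and (13) also give

$$x_m(q(t))\ge\delta/3\qquad(T''\le t\le T^+).\tag{14}$$

We next show that $X_m(T)=o(T)$. Fix a small $\beta>0$.

- The rounds $T''-1,\dots,T-1$ contribute at least $\theta S/2$ to $H$. By (7) and (11), one of them has $X_m(t)\ge-\beta(S+t)$. Equations 6 and 14 then give $X_m(T)\ge-2\beta T-o(T)$.
- If $X_m(T)\ge\beta T$, then $X_m>0$ and $y_0\le1/2$ during the preceding $c\beta T$ rounds. This contradicts $H(T)=o(T)$.

By (14) and (10), for each fixed $\beta\in(0,\sigma)$, action $A_m$ now leads all other actions by $c\beta T$ on $[(1+\beta)T,T^+]$. Since $t\eta_t\ge1/\varepsilon$, it has probability $1-o(1)$ there.

B's score differences at $T$ are $o(T)$, and $B_{m-1}$ is the unique best response to $A_m$. So profiles other than $P_{2m}$ have total probability $o(T)$ on $[T,T^+]$.

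**Step 3: unraveling.** Let $\bar q=\bar q(T)$. By (9) and Step 2, $x_m(\bar q)=o(1)$. Put $a_0=a_m=0$, and $a_i=-x_i(\bar q)$ for the other $i$. For those other $i$, Lemma 1 and (2) give $\gamma/2\le a_i\le\lambda$.

Measure time and scores in units of $T$. At round $T$, the state is within $o(1)$ of the state with $X_i=-a_i$ and $G_j=0$. Define an *ideal path* from this state by playing $P_{2m},P_{2m-1},\dots,P_1$ in continuous time.

In phase $k$, call the mover at node $k$ the *taker*. By (2), the taker's action is its unique best response. For $k\ge2$, the other player has exactly one action that earns more than its current action, namely taking at node $k-1$. End phase $k$ when the score of this action catches up with that of the current action, and let $\tau_k$ be the duration. Phase $1$ lasts for $\tau_1=1+\sum_{k\ge2}\tau_k$.

Inside each phase, the two actions played are the unique score leaders. In phase $2m$ this holds because $A_m$ gains on $A_0$ and starts strictly ahead of A's other actions. At each later switch, the only tie is between the old and new actions of the switching player, and the new action immediately pulls ahead.

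We now compute the durations. Put $R_i=\sum_{k=2i+2}^{2m}\tau_k$ and $\tau_{2m+1}=0$. Phase $2i+1$ ends when $G_i$ returns to zero, so (4) gives

$$\tau_{2i+1}=\rho R_i\qquad(1\le i<m).\tag{15}$$

A's leading score starts at zero and grows at rate $v_A(k)-v_A(1)$ in phase $k$. The score of $A_{i-1}$ starts at $-a_{i-1}$ and grows at rate $v_A(2i-1)-v_A(1)$ in all phases $k\ge2i$. They meet at the end of phase $2i$, so

$$a_{i-1}+\sum_{k=2i}^{2m}\bigl(v_A(k)-v_A(2i-1)\bigr)\tau_k=0\qquad(1\le i\le m).\tag{16}$$

Using (2) and (15), we obtain

$$\tau_{2m}=\frac{a_{m-1}}{\lambda^{2m-1}},\qquad \tau_{2i}\ge\rho\tau_{2i+1}+R_i\ge(\rho^2+1)\tau_{2i+2}\quad(1\le i<m).\tag{17}$$

All durations are thus bounded above and away from zero by constants depending only on the game.

*The actual path stays within $o(1)$ of the ideal path.* Step 2 proves this up to $T^+$. Away from the ends of phases, the ideal leaders are ahead by a positive constant. While the error is small compared with that constant, they are played with probability $1-o(1)$, so (6) keeps the error at $o(1)$.

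In a small fixed window around the end of phase $k$, the taker's action keeps a positive lead, because scores move at bounded speed up to the errors in (6). The other player's scores therefore follow the ideal path throughout this window, whatever that player does. That player consequently switches within $o(1)$ of the ideal time, and the taker's scores follow the ideal path as well. Induction over the finitely many phases proves the assertion, and with it (ii).

At the end of the ideal path, (4) and (15) give $G_j=\lambda^{2j}\tau_{2j}$. By (17),

$$G_j/G_{j+1}\ge(\rho^2+1)/\lambda^2>r'.$$

For $i\ge1$, the score $X_i$ is nonpositive at the start of phase $1$ and then falls at rate $\lambda\ge1$. So $X_i(S')\le-S'/2+o(T)$ on the actual path. The remaining bounds in Definition 3 follow from the bounds on the durations, with $L_0$ independent of $L$. This proves (iii).

**Step 4: the constants in game (1).** Equations 15 and 16 read $\tau_3=6\tau_4$ and $2\tau_2=12\tau_3+4\tau_4$. Hence $\tau_2=38\tau_4$.

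Before $T$ we have $G_1\ge8G_2$, so $q_2/q_1\ge(q_1/q_0)^{1/8}\ge q_1^{1/8}$. Jensen's inequality gives $\bar q_1^{9/8}\le\bar q_2\le\bar q_1$. Moreover,

$$x_2(\bar q)=6\bar q_1+62\bar q_2-2=o(1).$$

Thus $\bar q_1\ge1/34-o(1)$. Also $\bar q_1\le0.042$ for small $\varepsilon$, since $0.042^{1/8}>0.672$ and $0.042\,(6+62\cdot0.672)>2$. Finally,

$$\tau_4=\frac{a_1}8=6\bar q_2-\bar q_1+o(1)=\frac{12-98\bar q_1}{62}+o(1)\in[0.127,\,0.148].$$

This proves (iv). ∎

## D Initializations and Robustness

**Lemma 3.** *Let $n\ge4$. There are $L$, $S$ and $\eta^*$, depending only on the game, with the following property. For every regular schedule with $\eta_1\ge\eta^*$, Hedge from the uniform initialization is $(L,S)$-unraveled at round $S$.*

*Proof.* We first consider the process in which each player mixes uniformly over its score leaders. Use the labels of Appendix B. Let $M_k$ be the total probability given so far to the labels $k,k+2,\dots$, with $M_k=0$ for $k>n+2$. By (3) and (4), the score of label $k$ minus that of label $k+2$ is $\lambda^kW_k$, where

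$$W_k=M_{k+1}-(\rho+1)M_{k+3}\qquad(1\le k\le n).$$

Say that *stage $k$* begins when $W_l>0$ for $l\ge k$ and $W_l<0$ for $l<k$. Stage $n$ begins after the uniform first round.

In stage $k\ge2$, the players use labels $k$ and $k+1$. Each round raises $W_k$ and $W_{k-1}$ by one, lowers every $W_l$ with $l\le k-2$, and leaves the others unchanged. If $W_{k-1}$ hits zero exactly, there is one round in which labels $k-1$ and $k+1$ each have probability $1/2$. That round makes $W_{k-1}=1$ and preserves all other signs. So stage $k-1$ follows, after at least one full round of $P_k$. Stage $1$ lasts forever.

At the end of stage $k\ge2$, the quantities $M_{k+1}$ and $M_{k+2}$ have reached their final values, which we mark with a star. The first round contributes at most $1/(m+1)\le1/3$ to $M_k-M_{k+1}$. Later rounds up to that time contribute nothing, except for $1/2$ if stage $k$ ends in a tie. At that time $W_{k-1}>0$, and $W_{k-1}=1$ after a tie. Hence

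$$M^*_{k+1}\ge(\rho+1)M^*_{k+2}-\tfrac13\qquad(2\le k\le n).$$

For $2\le k\le n-2$, apply this twice, and use $M^*_{k+3}\ge1$ and $\rho\ge2$. In stage $1$ we obtain

$$W_k\ge(\rho^2+\rho)M^*_{k+3}-\frac{\rho+2}3\ge\Bigl(\rho^2+\frac23\Bigr)M^*_{k+3}\ge\Bigl(\rho^2+\frac23\Bigr)W_{k+2}.$$

So the gaps $G_j=\lambda^{2j}W_{2j}$ are positive and satisfy $G_j>r'G_{j+1}$. They are constant in stage $1$, while every $X_i$ with $i\ge1$ falls at rate $\lambda$. At some round $S$, the state is therefore $(L,S)$-unraveled for some $L$.

For Hedge, regularity gives $\eta_1/S\le\eta_t\le\eta_1$ for $t\le S$. By induction over these finitely many rounds, its scores and probabilities differ from those above by $O(e^{-c\eta_1})$. This includes rounds with ties, since an exponentially small score error remains exponentially small after multiplication by $\eta_t$. The inequalities in Definition 3 are strict, so they hold for Hedge when $\eta_1$ is large. ∎

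**Proof of Theorem 2.** Fix $L\ge L_0$ large enough for Lemma 3. Choose $\varepsilon_0$ so that Proposition 1 applies, with $T\ge S$, for all $\varepsilon\le\varepsilon_0$. Let $\mathcal O$ be the set of initializations whose trajectory reaches an $(L,S)$-unraveled state for some $S$ with $S\eta_S\ge1/\varepsilon_0$.

The set $\mathcal O$ is open by continuity of (5). It contains the uniform initialization when $\eta_1\ge\max\{\eta^*,1/\varepsilon_0\}$, since $S\eta_S\ge\eta_1$. It is also nonempty for every schedule. Indeed, multiplying an $(L,S)$-unraveled state by a large integer $N$ gives an $(L,NS)$-unraveled state, which we can use at $t_0=1$.

For a trajectory from $\mathcal O$, apply Proposition 1 repeatedly. This gives rounds $S_\ell\le T_\ell<S_{\ell+1}$ with $S_{\ell+1}\asymp T_\ell$ and $S_{\ell+1}\ge2S_\ell$. In application $\ell$ we can take $\varepsilon=1/(S_\ell\eta_{S_\ell})$, which tends to zero. Part (i) gives

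$$F(T_\ell)=O(S_\ell/T_\ell)\to0,\qquad 1/\eta_{T_{\ell+1}}\asymp S_{\ell+1}\asymp T_\ell.$$

Together with (ii), this shows that the trajectory revives.

In game (1), the maximum of $F$ on $[T_\ell,S_{\ell+1}]$ is $45\tau_4/(1+45\tau_4)+o(1)$. By (iv), the fraction lies in $[0.851,0.8695]$. On $[S_{\ell+1},T_{\ell+1}]$, parts (i) and (ii) give $F\le1/2+1/4+o(1)$. This proves the bounds on $\limsup F$.

At the end of block $3$, the average payoffs are

$$\frac{4+104\tau_4}{1+7\tau_4}+o(1)\qquad\text{and}\qquad\frac{1+56\tau_4}{1+7\tau_4}+o(1).$$

For $\tau_4\ge0.127$, the two fractions exceed $9.1$ and $4.2$. ∎

**Completion of Theorems 1 and 3.** A reviving trajectory has $\limsup F>0$. Theorem 2 therefore gives the remaining direction of Theorem 1.

For $\eta_t=ct^{-\alpha}$, Definition 2 gives $\log T_{\ell+1}=\alpha^{-1}\log T_\ell+O(1)$. Since $T_\ell\to\infty$, it follows that $\log T_\ell\asymp\alpha^{-\ell}$, which gives the stated number of revivals. In each late revival, block $2m$ contributes $\log(1+\tau_{\ell,2m})-o(1)$ to $\sum_s(1-y_0(s))/s$. These contributions are bounded away from zero, which proves the lower bound in Theorem 3. ∎

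**Proof of Theorem 4(i).** Change each terminal payoff by at most $\varepsilon/2$. For given mixed actions, this changes an increment of $X_i$ by at most $\varepsilon$. It changes an increment of $G_j$ by at most $\varepsilon(1-y_0)$, because $A_0$ yields outcome $1$ against every action. A trajectory of the perturbed game is thus an $\varepsilon$-path of the original game from every round.

Fix a sufficiently small $\varepsilon$, independently of the schedule. Start in the nonempty open set of $(L,S)$-unraveled states, with $S\eta_S\ge1/\varepsilon$. Proposition 1 applies indefinitely. Each application has

$$F(T)\le\frac1{4(L_0+1)},\qquad F(\lfloor\tau_1T\rfloor)\ge\frac1{2(L_0+1)}.$$

So $F$ does not converge. ∎

**Proof of Theorem 4(ii).** Fix a large integer $J$, and let $N$ be much larger. Consider a history in which B always draws $B_0$, while A draws $A_j$ exactly $NJ^{m-j}$ times for $1\le j\le m$ and draws nothing else. This history has positive probability from every initialization. At the next round $S$,

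$$X_i=-\lambda S+O(1)\quad(i\ge1),\qquad G_j=\lambda^{2j}NJ^{m-j}\bigl(1-O(1/J)\bigr)+O(1).$$

The state is therefore $(L,S)$-unraveled, with $L\ge L_0$ independent of $N$.

Now condition on any history up to a stopping time $S$, and take $t_0=S$. Each error $E_t$ inside the absolute values in (6) is a martingale with increments bounded by a constant $C$. After enlarging $C$, its accumulated conditional variance $V_t$ is at most $Ct$ in the first line and at most $CH(t)$ in the second. The second bound holds because B's score differences do not move when A draws $A_0$.

For $0<\varepsilon\le1$ and $\zeta=\varepsilon/C$, the processes $\exp(\pm\zeta E_t-\zeta^2V_t)$ are supermartingales, since $e^z\le1+z+z^2$ for $|z|\le1$. The maximal inequality for nonnegative supermartingales gives

$$\Pr\bigl(\exists t:\ |E_t|>\varepsilon S+\zeta V_t\bigr)\le2e^{-\varepsilon^2S/C}.$$

Take $\varepsilon=\max\{S^{-1/4},1/(S\eta_S)\}$. Then (6) holds, and Proposition 1 applies, except with conditional probability $O(e^{-\sqrt S/C})$.

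The next round $S'$ is determined at $T$, so it is a stopping time, and $S'\ge2S$. Repeating the argument, the total failure probability is at most

$$\sum_{\ell\ge0}O\bigl(e^{-\sqrt{2^\ell S}/C}\bigr),$$

which is less than one for large $N$. If there is no failure, the successive values of $\varepsilon$ tend to zero, and the trajectory revives as in the proof of Theorem 2.

Finally, the realized passing frequency differs from $F(t)$ by $o(1)$ almost surely, by the strong law for bounded martingale differences. ∎
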